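\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{xcolor}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\HH}{\H_{\triangleright}}
\newcommand{\HHH}{\H_{\triangleright}^{\sharp}}
\newcommand{\Hint}{\mathfrak{Hint}_{\beta\mathfrak{f}\mathfrak{b}}}
\newcommand{\n}{\mathsf{n}}
\newcommand{\St}[1]{{\color{blue}\vec{\nabla}#1}}   % Steen's properties
\newcommand{\Br}[1]{{\color{red}\dot{\nabla}#1}}    % Brown's properties
\newcommand{\xneg}{{\color{red}\dot{\neg}}}
\newcommand{\xeq}{\mathrel{{\color{red}\doteq}}}
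\newcommand{\xor}{\mathbin{{\color{red}\dot{\lor}}}}
\newcommand{\xall}{{\color{red}\dot{\forall}}}
\newcommand{\xtop}{{\color{red}\dot{\top}}}

\title{On Reduction and Model Existence for Hintikka Sets\\ via a Single Congruence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  For a Hintikka set in the sense of Steen (2018), the pairs of terms whose
  disequation is absent from the set form a congruence. This gives a short proof
  of Steen and Benzm\"uller's reduction to the Hintikka sets of Brown (2007),
  with primitive negation read as its definition. For signatures with a closed
  individual term it also gives a direct construction of a Henkin model, which
  is the same for saturated and unsaturated sets.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and Preliminaries}

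A calculus for Church's type theory~\cite{church}, or higher-order logic (HOL),
is usually proved Henkin-complete by extending each consistent set to a Hintikka
set and building a model of the latter. Steen~\cite{steen18} defines Hintikka
sets for a language that, like the one of Andrews~\cite{andrews02}, has equality
as its only logical constant. The main result of Steen and
Benzm\"uller~\cite[Thm.~1]{sb20} translates these sets into the extensional
Hintikka sets of Brown~\cite{brown07}. From it they obtain a Henkin model for
each of Steen's sets~\cite[Thm.~5]{sb20}, by invoking Brown's model existence
theorem and converting the model it returns.\footnote{Numbers refer to the arXiv
version. The journal version~\cite{sb25} has the two results as Theorems~5.1
and~6.4; we cite that version only as it is reported in~\cite{steen26}.}
Steen~\cite{steen26} has since shown directly that the unsaturated sets have a
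common model with one individual. Adding Henkin's term model~\cite{henkin} for
the saturated sets, one gets model existence from two separate constructions.
The construction of Brown and Smolka~\cite{bs10} for their evident branches needs
no such case distinction. In exchange, it takes certain maximal sets of terms as
individuals, and it relies on an auxiliary compatibility relation that is defined
and analysed by induction on types.

We derive both theorems from one observation. Write $s \sim t$ if $s \neq t$ is
not in the given set. For Steen's sets, saturated or not, $\sim$ is a congruence
at all types (Lemma~\ref{lem:cong}). In the reduction (Theorem~\ref{thm:red},
with the translation made precise in \S\ref{sec:red}), this fact and the
saturation lemma behind it replace the parts of five lemmas used in~\cite{sb20}.
In the model construction (Theorem~\ref{thm:model}, which assumes a closed term
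of type $\iota$), the individuals are just the $\sim$-classes and $\sim$ itself
serves as compatibility, so that one induction on types and one on terms do the
work. Neither proof uses Steen's mating and decomposition properties, and no
result is taken from the literature without proof.

Several ingredients are not new. Lemma~\ref{lem:sat} is
\cite[Lemma~4(b)]{sb20}, and our proof is a condensed form of the one given
there. The possible-values method goes back to Takahashi~\cite{takahashi} and
Prawitz~\cite{prawitz}, and for Church's type theory to
Andrews~\cite{andrews71}. We use it in the form of Brown and Smolka's value
systems: our Lemmas~\ref{lem:values} and~\ref{lem:eval} are modelled on
\cite[Lemmas~7.3, 7.5 and~3.3]{bs10}. Calling two individual terms compatible
when no disequation separates them is Brown's idea, cf.~\cite[\S6.1]{bs10}. Our
contribution is the observation that in Steen's setting this relation is already
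a congruence, and the shortening of both proofs that results.

\paragraph{Paper structure.}
The rest of this section fixes notation. Brown's properties are recalled in
\S\ref{sec:brown}, and Steen's in \S\ref{sec:steen}, where the congruence is
established. The reduction is proved in \S\ref{sec:red} and model existence in
\S\ref{sec:model}. These last two proofs are independent of each other.

\paragraph{Equality conventions.}
We write $:=$ for definitions, $\equiv$ for identity of mathematical objects, and
$\equiv_{\beta\eta}$ for convertibility of terms. The symbol $=$ always stands for
a constant of the object language, and $\xeq$ for Brown's external equality.
Leibniz equality does not occur.

\paragraph{Syntax of HOL.}
Types are built from $o$ (Booleans) and $\iota$ (individuals), with $\nu\tau$ the
type of functions from $\tau$ to $\nu$. Throughout, $\Sigma$ is a signature
consisting of a constant $=^\tau$ of type $o\tau\tau$ for each type $\tau$ and of
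any number of further constants, the \emph{parameters}. Terms are the simply
typed $\lambda$-terms over a signature, up to renaming of bound variables. The
closed terms of type $\tau$ over $\Sigma$ form the set $\Lambda^c_\tau(\Sigma)$,
and those of type $o$ are \emph{sentences}. We write $h\,\overline{s^n}$ for
$h\,s^1 \cdots s^n$. If $u[s]_p$ is a term with $s$ at position $p$, then
$u[t]_p$ has $t$ there instead. Terms are closed and well typed unless stated
otherwise.

\paragraph{Semantics of HOL.}
A \emph{frame} $\D$ is a family of non-empty sets $\D_\tau$ such that
$\D_o \equiv \{T,F\}$ and $\D_{\nu\tau}$ consists of functions from $\D_\tau$ to
$\D_\nu$. Let $\I$ and $g$ assign elements of the appropriate domains to
constants and variables, respectively. The denotation $\|u\|^g$ of a possibly
open term is given by $\I$ and $g$ on constants and variables, and by function
application on applications. The denotation of $\lambda X.\,u$ is the function
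$a \mapsto \|u\|^{g[X \mapsto a]}$, provided that this function is total and
belongs to the frame. The pair $(\D,\I)$ is a \emph{Henkin model} if all
denotations are defined and each $\I(=^\tau)$ is the identity predicate on
$\D_\tau$. It is a model \emph{of} a set of sentences if they all denote $T$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Brown's Hintikka sets~\cite{brown07}}\label{sec:brown}

Brown's framework allows various choices of primitive connectives. The reduction
uses the signature $\Sigma^\n := \Sigma \cup \{\n\}$, where $\n$ of type $oo$ is a
primitive negation. On top of the (possibly open) terms $s,t$ over $\Sigma^\n$
there is a layer of \emph{external propositions}
\[
  A,B \;::=\; s_o \;\mid\; s_\tau \xeq t_\tau \;\mid\; \xtop \;\mid\; \xneg A
  \;\mid\; A \xor B \;\mid\; \xall X_\tau\, A .
\]
For a term $s$ of type $o$, the proposition $s^\sharp$ makes its head connective
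external: $(\n\,t)^\sharp := \xneg t$ and $(t = u)^\sharp := (t \xeq u)$, while
$s^\sharp := s$ in all other cases. The proposition $A^\downarrow$ arises from
$A$ by putting its terms into $\beta\eta$-normal form. External connectives and
Brown's properties are printed in red and carry a dot.

\paragraph{Properties of extensional Hintikka sets~\cite[Def.~5.5.4]{brown07}.}
Following the presentation in \cite[\S2]{sb20}, a set $\K$ of closed propositions
belongs to $\Hint$ if it satisfies:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lp{0.85\textwidth}}
$\Br{_c}$ & $\{A, \xneg A\} \not\subseteq \K$.\\
$\Br{_{\beta\eta}}$ & $A \in \K$ implies $A^\downarrow \in \K$.\\
$\Br{_\bot}$ & $\xneg\xtop \notin \K$.\\
$\Br{_\neg}$ & $\xneg\xneg A \in \K$ implies $A \in \K$.\\
$\Br{_\lor}$ & $A \xor B \in \K$ implies $A \in \K$ or $B \in \K$.\\
$\Br{_\land}$ & $\xneg(A \xor B) \in \K$ implies $\{\xneg A, \xneg B\} \subseteq \K$.\\
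$\Br{_\forall}$ & $\xall X\,A \in \K$ implies $[t/X]A \in \K$ for all closed $t$.\\
$\Br{_\exists}$ & $\xneg\xall X\,A \in \K$ implies $\xneg[w/X]A \in \K$ for some parameter $w$.\\
$\Br{^\sharp}$ & $s \in \K$ implies $s^\sharp \in \K$, and $\xneg s \in \K$ implies $\xneg s^\sharp \in \K$.\\
$\Br{_m}$ & $\{\xneg(h\,\overline{s^n}),\, h\,\overline{t^n}\} \subseteq \K$ implies
   $\xneg(s^i \xeq t^i) \in \K$ for some $i$.\\
$\Br{_{dec}}$ & $\xneg(h\,\overline{s^n} \xeq^\iota h\,\overline{t^n}) \in \K$ implies
   $\xneg(s^i \xeq t^i) \in \K$ for some $i$.\\
$\Br{_{\mathfrak b}}$ & $\xneg(s \xeq^o t) \in \K$ implies
   $\{s, \xneg t\} \subseteq \K$ or $\{\xneg s, t\} \subseteq \K$.\\
$\Br{_{\mathfrak f}}$ & $\xneg(f \xeq^{\nu\tau} f') \in \K$ implies
   $\xneg(f\,w \xeq f'\,w) \in \K$ for some parameter $w$.\\
$\Br{_=^o}$ & $(s \xeq^o t) \in \K$ implies
   $\{s, t\} \subseteq \K$ or $\{\xneg s, \xneg t\} \subseteq \K$.\\
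$\Br{_=^\to}$ & $(f \xeq^{\nu\tau} f') \in \K$ implies $(f\,u \xeq f'\,u) \in \K$ for all closed $u$.\\
$\Br{_=^r}$ & $\xneg(s \xeq^\iota s) \notin \K$.\\
$\Br{_=^u}$ & $\{s \xeq^\iota t,\, \xneg(u \xeq^\iota v)\} \subseteq \K$ implies that $\K$ meets
   both $\{\xneg(s \xeq u), \xneg(t \xeq v)\}$ and $\{\xneg(s \xeq v), \xneg(t \xeq u)\}$.
\end{tabular}
\end{center}
In $\Br{_m}$ and $\Br{_{dec}}$ the head $h$ is a parameter, although our proof
works for every closed term $h$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Steen's Hintikka sets~\cite{steen18}}\label{sec:steen}

Steen works over $\Sigma$ and treats the other connectives as abbreviations. Only
three of them are needed here:
\[
  \top := \big((=^o) =^{ooo} (=^o)\big), \qquad
  \bot := \big((\lambda P_o.\,P) =^{oo} (\lambda P_o.\,\top)\big), \qquad
  \neg := \lambda P_o.\,P =^o \bot .
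\]
As usual, $s \neq t$ stands for $\neg(s = t)$. Steen's properties are printed in
blue and carry an arrow.

\paragraph{Properties of acceptable Hintikka sets~\cite[Def.~3.15]{steen18}.}
A set $\H$ of $\Sigma$-sentences is \emph{acceptable}, written
$\H \in \mathfrak{H}$, if it satisfies:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lp{0.85\textwidth}}
$\St{_c}$ & $\{s, \neg s\} \not\subseteq \H$.\\
$\St{_{\beta\eta}}$ & $s \in \H$ and $s \equiv_{\beta\eta} t$ imply $t \in \H$.\\
$\St{_=^r}$ & $(s \neq s) \notin \H$.\\
$\St{_=^s}$ & $\{u[s]_p,\, s = t\} \subseteq \H$ implies $u[t]_p \in \H$.\\
$\St{_{\mathfrak b}^+}$ & $(s =^o t) \in \H$ implies
   $\{s,t\} \subseteq \H$ or $\{\neg s, \neg t\} \subseteq \H$.\\
$\St{_{\mathfrak b}^-}$ & $(s \neq^o t) \in \H$ implies
   $\{s,\neg t\} \subseteq \H$ or $\{\neg s, t\} \subseteq \H$.\\
$\St{_{\mathfrak f}^+}$ & $(f =^{\nu\tau} f') \in \H$ implies $(f\,s = f'\,s) \in \H$ for all closed $s$.\\
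$\St{_{\mathfrak f}^-}$ & $(f \neq^{\nu\tau} f') \in \H$ implies $(f\,w \neq f'\,w) \in \H$ for some parameter $w$.\\
$\St{_m}$ & $\{s, \neg t\} \subseteq \H$ with $s,t$ atomic implies $(s \neq t) \in \H$.\\
$\St{_d}$ & $(h\,\overline{s^n} \neq h\,\overline{t^n}) \in \H$ implies $(s^i \neq t^i) \in \H$ for some $i$.
\end{tabular}
\end{center}
Since $\top$ is an equation between identical terms, $\St{_=^r}$ gives
$\neg\top \notin \H$.

\begin{definition}
Let $\H \in \mathfrak{H}$. A sentence $s$ is \emph{decided} if $s \in \H$ or
$\neg s \in \H$, and $\H$ is \emph{saturated} if all sentences are decided. For
closed terms $s,t$ of the same type, $s \sim t$ means $(s \neq t) \notin \H$.
\end{definition}

\paragraph{Derived properties}

\begin{lemma}[Saturation]\label{lem:sat}
If $\H \in \mathfrak{H}$ contains a sentence $\neg u$, then $\H$ is saturated.
\end{lemma}
\begin{proof}
By $\St{_{\mathfrak b}^\pm}$, both sides of a decided Boolean equation are
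decided. By $\St{_{\beta\eta}}$ we have $(u = \bot) \in \H$, so $\bot$ is decided.
Applying $\St{_{\mathfrak f}^+}$ or $\St{_{\mathfrak f}^-}$ to the equation
$\bot$ and converting, we find that $w = \top$ is decided for some sentence $w$.
So $\top$ is decided, that is, $\top \in \H$. For any sentence $s$, two
applications of $\St{_{\mathfrak f}^+}$ to the equation $\top$ now give
$\big((s = s) = (s = s)\big) \in \H$. Hence $s = s$ is decided, and so is $s$.
\end{proof}

\begin{lemma}[Congruence]\label{lem:cong}
Let $\H \in \mathfrak{H}$.
\begin{enumerate}[(a)]
\item If $s \sim t$ and $\neg u[s]_p \in \H$, then $\neg u[t]_p \in \H$.
\item $\sim$ is an equivalence relation at each type, and $f \sim f'$ and
      $s \sim t$ imply $f\,s \sim f'\,t$.
\item If $(s = t) \in \H$ or $s \equiv_{\beta\eta} t$, then $s \sim t$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}[(a)]
\item By Lemma~\ref{lem:sat}, $s = t$ is decided. As $s \sim t$, it is in $\H$,
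      and $\St{_=^s}$ applies.
\item Reflexivity is $\St{_=^r}$. Let $s \sim t$ and $f \sim f'$. By (a), if $\H$
      contained $t \neq s$, $s \neq v$ or $f\,s \neq f'\,t$, it would contain
      $t \neq t$, $t \neq v$ or $f'\,t \neq f'\,t$, respectively. This gives
      symmetry, transitivity and compatibility with application.
\item Use $\St{_c}$ in the first case, and $\St{_{\beta\eta}}$ with $\St{_=^r}$
      in the second. \qedhere
\end{enumerate}
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reducing $\mathfrak{H}$ (Steen) to $\Hint$ (Brown)}\label{sec:red}

The \emph{unfolding} $s^\flat$ of a term $s$ over $\Sigma^\n$ is the
$\Sigma$-term obtained by writing $\neg$ for each $\n$.\footnote{This map is used
in \cite[\S5.3]{steen26}, where it is described as an adaptation of
\cite[\S5]{sb25}.} Unfolding fixes $\Sigma$-terms, commutes with application and
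preserves convertibility. We extend it by $(s \xeq t)^\flat := (s^\flat = t^\flat)$
and $(\xneg A)^\flat := \neg A^\flat$. For $\H \in \mathfrak{H}$ put
\[
  \HH := \{\, s \in \Lambda^c_o(\Sigma^\n) \mid s^\flat \in \H \,\}.
\]
In \cite{sb20} this set is described in the opposite direction, as the result of
replacing $\neg$ by $\n$ in the members of $\H$. As $\neg$ is an abbreviation, one
has to allow any choice of occurrences to be replaced, and this gives exactly the
set above. It is also the reading on which the proof in \cite{sb20} relies when
it passes between $\H$ and arbitrary terms over $\Sigma^\n$.\footnote{If every
subterm $\lambda P.\,P = \bot$ had to be replaced, one would get a subset of $\HH$
for which the theorem can fail. For a parameter $q$ of type $o(oo)$, the
conversion class of $q\,\neg$ is acceptable, as it contains no equation and no
negation. Its member $q\,((\lambda Q.\,\lambda P.\,P = Q)\,\bot)$ would be its own
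translation, while the normal form $q\,(\lambda P.\,P = \bot)$ would not be a
translation at all, against $\Br{_{\beta\eta}}$.}
As in \cite{sb20}, let $\HHH$ be the least set of propositions such that, for all
terms $s$,
\begin{enumerate}[(1)]
\item $s \in \HH$ implies $s \in \HHH$,
\item $s \in \HH$ implies $s^\sharp \in \HHH$, and
\item $\xneg s \in \HHH$ implies $\xneg s^\sharp \in \HHH$.
\end{enumerate}

\begin{theorem}[Reduction]\label{thm:red}
If $\H \in \mathfrak{H}$, then $\HHH \in \Hint$.
\end{theorem}
\begin{proof}
The set $\HHH$ consists exactly of the closed propositions $A$ with
$A^\flat \in \H$ that have one of the forms
\[
  s, \qquad s \xeq t, \qquad \xneg s, \qquad \xneg(s \xeq t), \qquad \xneg\xneg s
  \tag{$*$}
\]
with terms $s,t$. Indeed, $\sharp$ does not change the unfolding, so (1)--(3)
produce nothing else. Conversely, the first three forms arise from $s$, $s = t$
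and $\n\,s$ by (1) and (2), and the last two from $\xneg(s = t)$ and
$\xneg(\n\,s)$ by (3).

For terms over $\Sigma^\n$, write $s \sim t$ if $s^\flat \sim t^\flat$. This
relation is again a congruence, and it holds exactly if
$\xneg(s \xeq t) \notin \HHH$. We go through Brown's properties.
\begin{description}
\item $\Br{_\bot}, \Br{_\lor}, \Br{_\land}, \Br{_\forall}, \Br{_\exists},
  \Br{^\sharp}$: The first five concern connectives that do not occur in $(*)$,
  and the last holds by (2) and (3).

\item $\Br{_c}, \Br{_{\beta\eta}}, \Br{_{\mathfrak b}}, \Br{_{\mathfrak f}},
  \Br{_=^o}, \Br{_=^\to}, \Br{_=^r}$: These unfold to instances of
  $\St{_c}, \St{_{\beta\eta}}, \St{_{\mathfrak b}^-}, \St{_{\mathfrak f}^-},
  \St{_{\mathfrak b}^+}, \St{_{\mathfrak f}^+}, \St{_=^r}$, in this order, and
  each proposition that they require has one of the forms $(*)$.

\item $\Br{_\neg}$: If $\xneg\xneg s \in \HHH$, then $\neg\neg s^\flat \in \H$.
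  So $\neg s^\flat \notin \H$ by $\St{_c}$, and $s^\flat \in \H$ by
  Lemma~\ref{lem:sat}.

\item $\Br{_m}, \Br{_{dec}}$: If the conclusion fails, then $s^i \sim t^i$ for all
  $i$, and so $h\,\overline{s^n} \sim h\,\overline{t^n}$. This negates the premise
  of $\Br{_{dec}}$. Under the premise of $\Br{_m}$, Lemma~\ref{lem:cong}(a) gives
  $\neg(h\,\overline{t^n})^\flat \in \H$, against $\St{_c}$.

\item $\Br{_=^u}$: The premises give $s \sim t$, by Lemma~\ref{lem:cong}(c), and
  $u \not\sim v$. If the conclusion failed, we would have
  $u \sim s \sim t \sim v$ or $v \sim s \sim t \sim u$, and hence $u \sim v$.
  \qedhere
\end{description}
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Use Case: Direct Model Existence}\label{sec:model}

Fix $\H \in \mathfrak{H}$, and assume that $\Sigma$ has a closed term of type
$\iota$.\footnote{This assumption is not stated in \cite[Thm.~5]{sb20}, but
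Brown's framework, on which that theorem rests, has parameters at every type. It
cannot be dropped: see the counterexample at the end of \cite[\S4]{steen26}. We
use it only to make the domains non-empty.} The idea is to let a term have any
value that $\H$ does not rule out. By recursion on $\tau$ we define a relation
$s \Vdash a$, read ``$a$ is a value of $s$'', for $s \in \Lambda^c_\tau(\Sigma)$,
and we let $\D_\tau$ be the set of all values of such terms:
\begin{itemize}
\item At type $\iota$, the only value of $s$ is its $\sim$-class.
\item At type $o$, $s \Vdash T$ iff $\neg s \notin \H$, and $s \Vdash F$ iff
      $s \notin \H$.
\item At type $\nu\tau$, $f \Vdash \varphi$ iff $\varphi$ is a function from
      $\D_\tau$ to $\D_\nu$ and $s \Vdash a$ always implies
      $f\,s \Vdash \varphi(a)$.
\end{itemize}
Convertible terms have the same values. This holds at the base types by
Lemma~\ref{lem:cong}(c) and $\St{_{\beta\eta}}$, and the third clause preserves
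it.

\begin{lemma}[Values]\label{lem:values}
At every type the following hold.
\begin{enumerate}[(a)]
\item The members of each $\sim$-class have a common value.
\item If $s$ and $t$ have a common value, then $s \sim t$.
\item If $(s = t) \in \H$, $s \Vdash a$ and $t \Vdash b$, then $a \equiv b$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the type. At $\iota$, (a) and (b) hold by definition, and (c)
by Lemma~\ref{lem:cong}(c).

\smallskip\noindent\emph{Type $o$.}
\begin{enumerate}[(a)]
\item If no member of the class has its negation in $\H$, then $T$ is a common
  value. Otherwise all members do, by Lemma~\ref{lem:cong}(a), and $F$ is a
  common value by $\St{_c}$.
\item If $(s \neq t) \in \H$, then by $\St{_{\mathfrak b}^-}$ one of $s,t$ lacks
  the value $F$ and the other lacks the value $T$.
\item By $\St{_{\mathfrak b}^+}$, either both of $s,t$ lack the value $F$ or both
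  lack the value $T$.
\end{enumerate}

\noindent\emph{Type $\nu\tau$.}
\begin{enumerate}[(a)]
\item Let $f$ be given. For each $a \in \D_\tau$ choose $s_a \Vdash a$ and, by (a)
  at $\nu$, a common value $\varphi(a)$ of the class of $f\,s_a$. Let $f' \sim f$
  and $s \Vdash a$. Then $s \sim s_a$ by (b) at $\tau$, so $f'\,s \sim f\,s_a$ by
  Lemma~\ref{lem:cong}(b), and so $f'\,s \Vdash \varphi(a)$. Thus
  $f' \Vdash \varphi$.
\item Let $\varphi$ be a common value of $f$ and $f'$, and suppose
  $(f \neq f') \in \H$. By $\St{_{\mathfrak f}^-}$ there is a $w$ with
  $f\,w \not\sim f'\,w$, and $w$ has a value $a$ by (a) at $\tau$. Then
  $\varphi(a)$ is a common value of $f\,w$ and $f'\,w$, against (b) at $\nu$.
\item Let $(f = f') \in \H$, $f \Vdash \varphi$ and $f' \Vdash \varphi'$. For
  $a \in \D_\tau$ choose $s \Vdash a$. By $\St{_{\mathfrak f}^+}$ we have
  $(f\,s = f'\,s) \in \H$, so $\varphi(a) \equiv \varphi'(a)$ by (c) at $\nu$.
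  \qedhere
\end{enumerate}
\end{proof}

The sets $\D_\tau$ form a frame. Every type has a closed term, which has a value
by (a), and $\neg\top \notin \H$ means that $\top \Vdash T$ and
$\neg\top \Vdash F$.

Next we choose $\I$ with $c \Vdash \I(c)$ for all constants $c$. For a parameter
take any of its values, using (a). For $=^\tau$ take the identity predicate
$\mathsf{q}$ on $\D_\tau$. To see that this is a value, let $s \Vdash a$ and
$t \Vdash b$. If $a \equiv b$, then (b) says that $(s = t) \Vdash T$. If not, then
(c) says that $(s = t) \Vdash F$. So $(=^\tau s) \Vdash \mathsf{q}(a)$ whenever
$s \Vdash a$. Hence $\mathsf{q}$ maps $\D_\tau$ into $\D_{o\tau}$, and
$(=^\tau) \Vdash \mathsf{q}$.

\begin{lemma}[Evaluation]\label{lem:eval}
Let $g$ be an assignment and $\theta$ a substitution of closed terms with
$\theta(X) \Vdash g(X)$ for all variables $X$. For every possibly open term $u$,
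the denotation $\|u\|^g$ is defined and $\theta(u) \Vdash \|u\|^g$.
\end{lemma}
\begin{proof}
We use induction on $u$, for all $g$ and $\theta$. For variables and constants the
claim holds by the choice of $\theta$ and $\I$, and for applications by the
definition of $\Vdash$. Let $u \equiv \lambda X_\tau.\,v$. Whenever $s \Vdash a$
at type $\tau$, the induction hypothesis shows that
$\varphi(a) := \|v\|^{g[X \mapsto a]}$ is defined and that
\[
  \theta(u)\,s \;\equiv_{\beta\eta}\; \theta[X \mapsto s](v) \;\Vdash\; \varphi(a).
\]
Every $a \in \D_\tau$ has such an $s$. So $\varphi$ is total and
$\theta(u) \Vdash \varphi$. In particular, $\varphi$ belongs to the frame and is
$\|u\|^g$.
\end{proof}

\begin{theorem}[Model Existence]\label{thm:model}
If $\Sigma$ has a closed term of type $\iota$, then every $\H \in \mathfrak{H}$
has a Henkin model.
\end{theorem}
\begin{proof}
Each element of the frame is a value of some closed term, so for each $g$ there is
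a $\theta$ as in Lemma~\ref{lem:eval}. Thus $(\D,\I)$ is a Henkin model, and
$s \Vdash \|s\|^g$ for all sentences $s$. A member of $\H$ does not have the value
$F$, so it denotes $T$.
\end{proof}

The two known constructions appear as special cases. If $\H$ is saturated, it
contains every equation $s = s$, so each term has exactly one value by
Lemma~\ref{lem:values}, and we obtain Henkin's term model. If $\H$ is not
saturated, it has no negated member, so $\sim$ relates all terms of the same type,
and the clauses for $\iota$ and $o$ become those of \cite[Lemma~3.2]{steen26}.

Finally, the proofs cover two variants of Steen's definition. For the reduction,
the second variant is asserted in \cite[\S4]{sb20} and left unproved there.

\begin{corollary}
Theorems~\ref{thm:red} and~\ref{thm:model} remain true if $\St{_m}$ and $\St{_d}$
are omitted from the definition of $\mathfrak{H}$. They also remain true with
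Andrews' definitions~\cite{andrews02}, in which $\top$ is as above, $\bot$ is
$(\lambda P_o.\,\top) = (\lambda P_o.\,P)$, and $\neg$ is $(=^o \bot)$.
\end{corollary}
\begin{proof}
The properties $\St{_m}$ and $\St{_d}$ were never used. The definitions of $\bot$
and $\neg$ were expanded only in the proof of Lemma~\ref{lem:sat}, which now passes
through $\bot = u$ and $\top = w$ instead of $u = \bot$ and $w = \top$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem{andrews71}
P.~B. Andrews.
Resolution in type theory.
\emph{Journal of Symbolic Logic}, 36:414--432, 1971.

\bibitem{andrews02}
P.~B. Andrews.
\emph{An Introduction to Mathematical Logic and Type Theory: To Truth Through
Proof}. Kluwer, 2nd edition, 2002.

\bibitem{brown07}
C.~E. Brown.
\emph{Automated Reasoning in Higher-Order Logic: Set Comprehension and
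Extensionality in Church's Type Theory}. College Publications, 2007.

\bibitem{bs10}
C.~E. Brown and G.~Smolka.
Analytic tableaux for simple type theory and its first-order fragment.
\emph{Logical Methods in Computer Science}, 6(2), 2010. arXiv:1004.1947.

\bibitem{church}
A.~Church.
A formulation of the simple theory of types.
\emph{Journal of Symbolic Logic}, 5:56--68, 1940.

\bibitem{henkin}
L.~Henkin.
Completeness in the theory of types.
\emph{Journal of Symbolic Logic}, 15:81--91, 1950.

\bibitem{prawitz}
D.~Prawitz.
Hauptsatz for higher order logic.
\emph{Journal of Symbolic Logic}, 33:452--457, 1968.

\bibitem{steen18}
A.~Steen.
\emph{Extensional Paramodulation for Higher-Order Logic and its Effective
Implementation Leo-III}. PhD thesis, Freie Universit\"at Berlin, 2018.

\bibitem{steen26}
A.~Steen.
The greatest unsaturated Hintikka set for extensional type theory.
arXiv:2612.24449, 2026.

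\bibitem{sb20}
A.~Steen and C.~Benzm\"uller.
On reductions of Hintikka sets for higher-order logic.
arXiv:2004.07506, 2020 (revised version, with the reduction to Brown's sets).

\bibitem{sb25}
A.~Steen and C.~Benzm\"uller.
On reductions of Hintikka sets for higher-order logic.
\emph{Journal of Applied Logics -- IfCoLog Journal of Logics and their
Applications}, 12(7):1813--1834, 2025.

\bibitem{takahashi}
M.~Takahashi.
A proof of cut-elimination theorem in simple type-theory.
\emph{Journal of the Mathematical Society of Japan}, 19:399--410, 1967.

\end{thebibliography}

\end{document}
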